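# One Neuron Makes the Simulation of Contracting Neural Ordinary Differential Equations PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** NodeRENs are Neural Ordinary Differential Equations that are contracting, or dissipative, for every value of their free parameters. Since contraction prevents numerical errors from growing, one may hope that some integration scheme evaluates all of them efficiently. We prove that this is impossible unless P = PSPACE, even for models with a single neuron. Consider a model with $n$ states and coefficients written in binary, which contracts the Euclidean norm at rate one and whose trajectory stays in the unit ball. For every fixed $\delta>0$, deciding whether its first state at time one is at least $n^{-\delta}$ or at most $-n^{-\delta}$ is PSPACE-complete. This holds for ReLU, tanh, the logistic function, and every nonconstant, efficiently computable, slope-restricted activation that saturates at $-\infty$ at a polynomial rate. The hard models are stiff banks of damped oscillators coupled through one scalar nonlinearity. Without that nonlinearity, the problem is solvable in polynomial time.

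## I. Introduction

Martinelli, Galimberti, Manchester, Furieri and Ferrari-Trecate [1] introduced NodeRENs, a continuous-time version of Recurrent Equilibrium Networks [2]. Their parametrizations guarantee contractivity, or an incremental Integral Quadratic Constraint (IQC), at every point of the parameter space. The integration scheme is left to the user, and their experiments compare several schemes by accuracy and cost.

It is natural to ask whether efficient evaluation can be guaranteed on the whole parameter space as well. Free parameters can make a model arbitrarily stiff or oscillatory, but this need not make it expensive. Stable linear systems are evaluated by repeated squaring, in a number of operations logarithmic in the stiffness. Suitable implicit schemes preserve nonlinear contraction at every step size [3].

Several hardness results are known for differential equations. Kawamura [4] proved that Lipschitz equations can have PSPACE-complete solutions. His right-hand side is a general polynomial-time function, and the answer is stored in an exponentially small quantity. Continuous-time Hopfield networks simulate polynomial-space machines by means of many bistable neurons [5]. More recent work treats polynomial vector fields [6] and the verification of Neural ODEs [7]. With a single scalar nonlinearity, deciding the stability of certain discrete-time systems is NP-hard [8]. These results do not settle our question. Here stability is certified in advance, bistability is impossible, and a small difference between two states cannot be amplified.

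### A. Contributions

We show that simulating a contracting NodeREN to inverse-polynomial accuracy is PSPACE-complete as soon as it has **one neuron**. In classical terms, the hard instances are strictly passive single-input single-output linear systems in feedback with one monotone nonlinearity. We know of no earlier hardness result for the trajectories of such systems.

The proof has two parts.

1. We evaluate a quantified Boolean formula with a dissipative linear system confined to a polyhedron. Error-correcting codes laid out in time keep the signal from fading. The codes come from the arithmetization of Shamir and Shen [9], [10], and the formula is traversed over time as in [4].
2. We replace the whole polyhedron by one neuron. The overhead is polynomial even when the time constants are exponentially far apart.

Section II states the problem, Section III presents the results, and Section IV gives their consequences. The theorems are proved in the Appendix.

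### B. Notation

We write $|\cdot|$ for the Euclidean and induced norms, and $\|\cdot\|$ for the norm of $L^2[0,1]$. The standard basis vectors are $e_i$, and $x^1$ is the first entry of $x$. The imaginary unit is $\mathrm i$, and complex vectors carry the real inner product $\langle a,b\rangle=\operatorname{Re}a^*b$. The normal cone of a convex set $K$ at $z\in K$ is $N_K(z)$. A quantity is *exponential* if it is at most $2$ raised to a polynomial.

## II. Problem Formulation

With zero input, a NodeREN with $n$ states and $q$ neurons is

$$
\dot x=f(x)=Ax+B_1w+b_x,\qquad w=\sigma(C_1x+D_{11}w+b_v). \tag{1}
$$

Here $D_{11}$ is strictly lower triangular, and $\sigma$ acts entrywise with slopes in $[0,1]$. Following [1], the model is a *C-NodeREN* if

$$
\begin{bmatrix}-A^\top P-PA&-C_1^\top\Lambda-PB_1\\ *&2\Lambda-\Lambda D_{11}-D_{11}^\top\Lambda\end{bmatrix}\succ0 \tag{2}
$$

for some $P\succ0$ and some diagonal $\Lambda\succ0$. In that case $\Delta x^\top P\Delta x$ decreases along any pair of trajectories [1, Theorem 1 and its proof].

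We fix the activation once and for all.

**Assumption 1.** The function $\sigma$ is nonconstant and has slopes in $[0,1]$. At rational arguments it can be computed to $k$ digits in time polynomial in $k$ and the length of the argument. Moreover, there are $\sigma_-\in\mathbb R$ and $a>0$ such that $\sigma(v)-\sigma_-=O(|v|^{-a})$ as $v\to-\infty$.

This covers ReLU, tanh and the logistic function, the three activations named in [1].

**Definition 1.** Fix $\delta>0$. An instance of $\mathrm{SIM}_\delta$ consists of a model (1), an initial state, and a matrix $\Lambda$ for which (2) holds with $P=I$. All data are rational and written in binary. It is promised that

$$
|x(t)|\le1\ \text{ on }[0,1],\qquad |x^1(1)|\ge n^{-\delta}.
$$

The task is to decide whether $x^1(1)>0$.

The certificate is part of the input. The two normalizations, $P=I$ and $|x(t)|\le1$, prevent a tiny signal from being magnified by a change of units.

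## III. Complexity of Simulating NodeRENs

### A. Main Result

An *oscillator model* is a system

$$
\dot x=Ax-\gamma\,c\,\sigma(c^\top x+b_v)+b_x,\qquad
A=\operatorname{blkdiag}_j\begin{bmatrix}-a_j&-\omega_j\\ \omega_j&-a_j\end{bmatrix}, \tag{3}
$$

with $c\in\mathbb R^n$, $\gamma>0$ and all $a_j\ge1$. For $P=I$ and $\Lambda=\gamma$, the matrix in (2) equals $\operatorname{blkdiag}(-A-A^\top,2\gamma)$. Hence (3) is a C-NodeREN with $q=1$. Since $\sigma$ is monotone, it satisfies $|\Delta x(t)|\le e^{-t}|\Delta x(0)|$.

**Theorem 1.** *Let Assumption 1 hold and fix $\delta>0$.*

1. *$\mathrm{SIM}_\delta$ is in PSPACE. For $q=0$ it is solvable in polynomial time.*
2. *$\mathrm{SIM}_\delta$ is PSPACE-hard under polynomial-time many-one reductions, even for oscillator models.*

Appendix A derives the theorem from the next two results.

**Remark 1.** Every oscillator model is produced by the direct parametrization of [1, Theorem 3], for small enough regularization constants. In the notation used there, take $X$ diagonal, $X_P$ a multiple of $I$, $U=\gamma c$ and $Y_1=-A$.

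### B. Computing with Projected Networks

A *projected network* is a system

$$
E\dot z\in Gz+u(t)-N_K(z),\qquad z(0)=0,\qquad K=\{z\in\mathbb R^d:\ g_k^\top z\le1\ \ \forall k\}. \tag{4}
$$

Here $E\succ0$ is diagonal, $G+G^\top\preceq0$, and $u(t)=\sum_l u_le^{2\pi\mathrm ilt}$ is a real trigonometric polynomial.

An evolution governed by a maximal monotone operator, with $C^1$ forcing and initial state in the domain, has a unique Lipschitz solution on $[0,1]$ [11, Ch. III]. This applies to (4) in the coordinates $E^{1/2}z$.

**Definition 2.** For an integer $B\ge2$, the network is *$B$-bounded* if the following hold.

- The dimension, the number of constraints, $|G|$ and all $|g_k|$ are at most $B$.
- The entries of $E,G,g_k$ are rationals of at most $B$ bits, with $2^{-B}\le E_{ii}\le1=E_{11}$.
- The forcing has at most $B$ terms, with $|l|\le2^B$ and $|u_l|\le B$. Its coefficients are computable in time polynomial in $B$ and the number of digits.
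- The solution satisfies $|z(t)|\le B$ and $|E\dot z(t)|\le B$ almost everywhere on $[0,1]$.

**Theorem 2.** *From a quantified Boolean formula one can construct, in polynomial time, a $B$-bounded projected network with $B$ polynomial in the length of the formula. Its solution satisfies $z^1(1)\ge1/2$ if the formula is true, and $z^1(1)\le-1/2$ otherwise.*

The proof is in Appendix B. The difficulty is attenuation. A gate of incremental gain one that combines two successive time slots generally loses a constant factor in amplitude, so a deep formula has an exponentially small output. We instead let each gate read a codeword spread over many slots. Distinct codewords differ in almost every slot, so decoding loses almost nothing.

### C. From a Polyhedron to a Single Neuron

**Theorem 3.** *Let Assumption 1 hold. Given a $B$-bounded projected network and $\varepsilon_0=1/k$ with $k$ a positive integer, one can construct a rational oscillator model and initial state in time polynomial in $B/\varepsilon_0$. Its trajectory on $[0,1]$ is bounded by a polynomial in $B/\varepsilon_0$, and*

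$$
|x^1(1)-\alpha z^1(1)|\le\varepsilon_0
$$

*for an explicit $\alpha\in[1/4,1/2]$.*

The proof is in Appendix C. In a rapidly rotating frame, the weight vector of the neuron sweeps a torus. Further oscillators move its threshold, so that it enforces each face of the polyhedron in turn.

Sharing one nonlinear node over time is an established idea in delay-based computing [12], [13], where delay lines and external modulation are available. Here the model must be finite-dimensional, autonomous and contracting. The modulation is therefore part of the state, and the reaction of the neuron on it must be controlled.

## IV. Consequences for Integration and Learning

Theorem 1 applies to every algorithm, including implicit, adaptive and exponential schemes with full access to the weights. Unless P = PSPACE, no deterministic algorithm evaluates all instances with error below $n^{-\delta}$ in time polynomial in their description. Imposing an IQC does not help.

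**Corollary 1.** *Let Assumption 1 hold and fix $\delta>0$. Fix $(Q,S,R)$ with $Q\preceq0$ and $R=R^\top$, such that*

$$
\tilde R=R+SD_{22}+D_{22}^\top S^\top+D_{22}^\top QD_{22}\succ0
$$

*for some $D_{22}$. There is $\kappa>0$ such that approximating the one-sample loss $|y(1)-e_1|^2$ within $\kappa n^{-\delta}/2$ is PSPACE-hard for one-neuron IQC-NodeRENs with this supply rate.*

*Proof.* We may take $D_{22}$ rational. Give the hard models an input $u$ that does not enter (3), and the output $y=C_2x+D_{22}u$ with $C_2=\kappa e_1e_1^\top$. The inequality defining IQC-NodeRENs [1, Theorem 2] becomes

$$
\begin{bmatrix}-A-A^\top+C_2^\top QC_2&0&C_2^\top(S^\top+QD_{22})\\ *&2\gamma&0\\ *&*&\tilde R\end{bmatrix}\succ0 .
$$

Since $-A-A^\top\succeq2I$, this holds for a rational $\kappa\in(0,1]$ independent of the instance. For $u=0$ the loss is $(1-\kappa x^1(1))^2$. It is at most $1-\kappa n^{-\delta}$ or at least $1+\kappa n^{-\delta}$, according to the sign of $x^1(1)$. ∎

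The hypothesis on $\tilde R$ is necessary for any IQC-NodeREN with that supply rate to exist.

**Remark 2.** The hard models have exponentially large coefficients, written with polynomially many bits. This is unavoidable unless P = PSPACE, because forward Euler simulates (3) in time polynomial in the description length and the magnitude of the coefficients.

**Remark 3.** The difficulty lies entirely in the transient. The equilibrium of (3) is determined by a scalar equation $v+k\sigma(v)=\text{const}$, with $k=-\gamma c^\top A^{-1}c\ge0$, which bisection solves.

## V. Conclusions

The guarantees that NodeRENs provide for all parameters cannot be extended to polynomial-time evaluation unless P = PSPACE. The threshold in the number of neurons is exact: simulation is tractable with none and PSPACE-complete with one.

The result concerns worst-case stiff models and accuracy $n^{-\delta}$. We do not determine whether one neuron remains hard at an accuracy independent of $n$, under the normalization of Definition 1.

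## Appendix

### A. Proof of Theorem 1

*Part 1).* Since $D_{11}$ is strictly lower triangular, $|f(0)|$ and the Lipschitz constant of $f$ have an exponential bound $L\ge1$. On the ball of radius two, an Euler step of size $h\le1/L$ has error $O(h^2L^2)$. The exact flow is nonexpansive, so local errors only add.

A step $h=2^{-k}$, with $k$ and the working precision polynomial, therefore keeps the iterates in that ball and gives a final error below $n^{-\delta}$. Only the current state and a counter are stored.

If $q=0$, the Euler map is affine, and its $2^k$-th iterate is obtained by $k$ squarings. Since $|I+hA|^2\le1+h^2L^2$, all these iterates have exponentially bounded coefficients. Polynomially many digits again suffice.

*Part 2).* Deciding quantified Boolean formulas is PSPACE-complete [16]. Apply Theorem 2, and then Theorem 3 with $\varepsilon_0=1/16$. We obtain $|x^1(1)|\ge1/16$, with positive sign exactly when the formula is true. Moreover, $|x(t)|\le R_0$ for a polynomially bounded integer $R_0$.

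The change of state $x\mapsto x/R_0$ preserves the form (3), with $(c,\gamma,b_x)$ replaced by $(R_0c,\gamma/R_0^2,b_x/R_0)$. Finally, append uncoupled oscillators at rest until $n^\delta\ge16R_0$. ∎

### B. Proof of Theorem 2

We use two kinds of blocks. Each has input $a$, output $y$, a time constant $\tau>0$ and zero initial state.

A *lag* is the system $\tau\dot z=a-z$, $y=z$.

A *table* is specified by finitely many pairs $(a_k,b_k)$ with

$$
|b_k-b_l|\le|a_k-a_l|. \tag{5}
$$

We require $|a_k|^2$ to have a common value in $[2,3]$, and $|b_k|^2$ a common value in $[0,1]$. Put $\beta=(|a_k|^2-|b_k|^2)/2\ge1/2$ and $g_k=(a_k,-b_k)/\beta$. The table has state $z=(z',z'')\in\mathbb R^{d'}$ and dynamics

$$
2\tau\dot z\in2(a,0)-2z-N_K(z),\qquad y=2z'',\qquad K=\{z\in[-1,1]^{d'}:\ g_k^\top z\le1\ \forall k\}.
$$

This is a dynamic version of interpolating nonexpansive data by proximal maps in a product space, a device used for static networks in [14], [15].

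For $1/h\in\mathbb N$, call a signal *$h$-step* if it is constant on each cell $[ih,(i+1)h)$ and zero outside $[0,1)$.

**Lemma 1.** *Let $1/\eta\in\mathbb N$ and $m=\eta^{-2}$.*

1. *Lags and tables satisfy $\|\Delta y\|\le\|\Delta a\|$.*
2. *A table with $\tau=\eta^2h/d'$ maps an $h$-step input $a_{k(t)}$ to an output within $3\eta$ of $b_{k(t)}$ in $L^2$.*
3. *For $1\le i\le m$, a chain of $im^3$ lags with $\tau=h/m^3$ maps an $h$-step input with $|a(t)|\le1$ to an output within $3\eta$ of $a(t-ih)$ in $L^2$.*

*Proof.* Completing squares gives, for lags and tables respectively,

$$
2\langle z,a-z\rangle\le|a|^2-|y|^2,\qquad 2\langle z,2(a,0)-2z\rangle\le|a|^2-|y|^2. \tag{6}
$$

Apply these to differences of solutions, use the monotonicity of $N_K$, and integrate. This proves 1).

For 2), let $\bar z_l=(a_l,b_l)/2$. Then $|\bar z_l|\le1$ and

$$
g_k^\top\bar z_l-1=\frac{|b_k-b_l|^2-|a_k-a_l|^2}{4\beta}\le0,
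$$

with equality for $k=l$. Thus $\bar z_l\in K$ and $2(a_l,0)-2\bar z_l=\beta g_l\in N_K(\bar z_l)$. So $\bar z_l$ is the equilibrium for the input $a_l$, and its output is $b_l$. At time $s$ after the start of a cell, the distance to the current equilibrium is at most $2\sqrt{d'}e^{-s/\tau}$. The squared output error is therefore at most $8d'\tau/h=8\eta^2$.

For 3), the output is $\mathbb E\,a(t-\xi)$, where $\xi$ is a sum of $im^3$ independent exponential variables of mean $\tau$. It has mean $ih$ and standard deviation at most $h/m$. The input has at most $2/h$ jumps, so

$$
\|a(\cdot-s)-a(\cdot-s')\|^2\le8|s-s'|/h .
$$

By Jensen's inequality, the squared error is at most $8/m=8\eta^2$. ∎

*Step 1: Arithmetization.* We may assume that the formula is in prenex form and that its matrix is a conjunction of clauses with at most three literals [16].

We may also assume that each variable occurs at most five times. To arrange this, replace its occurrences by fresh, innermost existential variables, and join these to the original by a chain of equivalences. Let $s$ be the resulting number of clauses.

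Represent each clause by the polynomial $1-\prod(1-\text{literal})$, where $\neg X$ is $1-X$. The product of these polynomials has degree at most five in each variable.

Following [10], eliminate the quantifiers from the inside out by the operators

$$
\forall X:\ F\mapsto F|_{X=0}\,F|_{X=1},\qquad \exists X:\ F\mapsto1-(1-F|_{X=0})(1-F|_{X=1}).
$$

Before each elimination, apply the linearization $F\mapsto(1-X)F|_{X=0}+XF|_{X=1}$ to every remaining variable.

This produces polynomials $F_D,\dots,F_0$, where $F_D$ is the clause product, $D$ is polynomial, and operator $j$ maps $F_j$ to $F_{j-1}$. All individual degrees are at most five. Linearization preserves values on Boolean points, so $F_0\in\{0,1\}$ is the truth value. These polynomials are never expanded.

Set

$$
\eta=\frac1{200(s+D)},\qquad m=\eta^{-2},\qquad\rho=1-\eta,
$$

so that $\rho^2\le1-5/m$. Work over $\mathbb F_p$ for a prime $p\in(m,2m)$.

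Given $l_1,\dots,l_j\in\{0,\dots,m-1\}$, assign to each variable of $F_j$ the value $l_i$, where $i\le j$ is the largest index whose operator acts on that variable. Such an index exists, because the variable has not yet been eliminated. Denote the resulting value of $F_j$ by $S_j(l_1,\dots,l_j)$.

For fixed $l_1,\dots,l_{j-1}$, freezing the other variables of $F_j$ gives a univariate polynomial $\phi$ of degree at most five, with $S_j=\phi(l_j)$. Depending on operator $j$, the value $S_{j-1}$ equals

$$
\phi(0)\phi(1),\qquad1-(1-\phi(0))(1-\phi(1)),\qquad\text{or}\qquad(1-l_{j'})\phi(0)+l_{j'}\phi(1).
$$

In the last case, $j'<j$ is the preceding index acting on the same variable. In the other cases put $j'=j$. In all cases we write $S_{j-1}=\Phi_j(\phi,l_{j'})$.

*Step 2: Clocks.* Let $h_j=m^{-2j}$ and $l_j(t)=\lfloor t/h_j\rfloor\bmod m$. On a cell of length $h_{j-1}$, the digits $l_1,\dots,l_{j-1}$ are constant, while $l_j$ completes $m$ cycles. The target signal at level $j$ is

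$$
y_j(t)=\rho^{D-j}\,e_{S_j(l_1(t),\dots,l_j(t))}\in\mathbb R^p .
$$

The digit signal $e_{l_j(t)}\in\mathbb R^m$ has period $mh_j$, the reciprocal of an integer. For $k\ne0$, the $k$-th Fourier coefficient of each entry has modulus at most $1/(\pi|k|)$. Truncating at $|k|\le m^2$ thus gives an $L^2$ error at most $\eta$. We call this truncation a *clock*. The clocks make up the forcing $u$.

*Step 3: The bottom level.* Each clause polynomial depends on at most three digits. Feed three clocks, including those digits, to a table that maps $(e_l,e_{l'},e_{l''})$ to the basis vector indexed by the value of the clause. Multiply the results with $s-1$ tables of the form $(e_a,e_b)\mapsto e_{ab}$.

In these tables, distinct inputs are at distance at least $\sqrt2$, and outputs are at distance at most $\sqrt2$. Hence (5) holds. Choose the time constants as in Lemma 1 with $h=h_D$.

By Lemma 1, the error of a table is at most $3\eta$ plus the sum of the errors of its inputs. We therefore obtain $y_D$ with error at most $9s\eta$.

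*Step 4: From level $j$ to level $j-1$.* Split the approximation of $y_j$ isometrically into $m$ copies, each scaled by $\eta=m^{-1/2}$. Delay copy $i$ by $ih_j$, using Lemma 1. This produces the window $\eta\,(y_j(t-ih_j))_{i=1}^m$ with an additional error of at most $3\eta$.

Except during the first cycle of each cell of length $h_{j-1}$, this window equals

$$
W(\phi,l_j(t)),\qquad W(\phi,l)=\rho^{D-j}\eta\,\big(e_{\phi((l-i)\bmod m)}\big)_{i=1}^m ,
$$

where $\phi$ is the polynomial of that cell. The exceptional times have measure $1/m$, so they add an error of at most $2\eta$.

Feed the window and the clocks for $l_j$ and $l_{j'}$ to the table

$$
\big(W(\phi,l),e_l,e_{l'}\big)\longmapsto\rho^{D-j+1}e_{\Phi_j(\phi,l')},
$$

which has $p^6m^2$ entries. We check (5):

- Outputs have squared distance at most $2\rho^{2(D-j+1)}$.
- Inputs with different $(l,l')$ have squared distance at least $2$.
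- Inputs with the same $(l,l')$ and different $\phi$ have squared distance at least $2\rho^{2(D-j)}(1-5/m)$, because the polynomials agree in at most five points.

By Lemma 1 with $h=h_j$, the table outputs an approximation of $y_{j-1}$. Counting its two clocks, the whole level adds an error of at most $10\eta$.

*Step 5: Readout.* The last output $a(t)$ is within $10(s+D)\eta=0.05$ of $\rho^De_{F_0}$, and $\rho^D\ge0.995$. Let the first state of the network obey

$$
\dot z^1=-z^1+\langle e_1-e_0,a\rangle .
$$

By Cauchy–Schwarz, $z^1(1)$ is within $0.05$ of $\pm\rho^D(1-e^{-1})$, with the sign given by $F_0$. The claimed gap follows.

*Step 6: Form and size.* Stacking the blocks gives a system of the form (4), where $K$ is the product of the table constraints and of full spaces for the other states.

The readout satisfies $2z^1(\langle e_1-e_0,a\rangle-z^1)\le|a|^2$. Add this to the inequalities (6), with the clocks set to zero. Every output is used once, up to isometric splitting, so the right-hand sides cancel. Hence $G+G^\top\preceq0$.

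The bounds on the data in Definition 2 follow from the choices above. It remains to bound the trajectory. Table states lie in unit boxes, clocks are polynomially bounded, and lags do not increase the supremum norm. So all states and inputs are polynomially bounded, and so is $E\dot z$ on the lags and the readout.

For a table, let $\varrho(t)\in N_K(z(t))$ be its constraint force. The function $t'\mapsto\langle\varrho(t),z(t')\rangle$ is maximal at $t'=t$. Hence $\langle\varrho,\dot z\rangle=0$ almost everywhere, and $|2\tau\dot z|\le|2(a,0)-2z|$. Thus the network is $B$-bounded for a polynomial $B$. ∎

### C. Proof of Theorem 3

A rational $\varepsilon\in(0,1)$ will be fixed in Step 3.

*Step 1: Uncoupled modes.* Write $G=J-C$, with $J$ skew-symmetric and $0\preceq C\preceq BI$. By Cholesky factorization with pivoting, write

$$
C=\sum_{i=1}^ds_is_i^\top,\qquad BI-C=\sum_{i=1}^d\tilde s_i\tilde s_i^\top .
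$$

Put $\mu=2^{-B}/(4B)$. We introduce $r=4d+\binom d2$ complex modes. Each has a value depending linearly on $z$, a mass, a coefficient and a forcing.

| Type | Value | Mass | Coefficient | Forcing |
|---|---|---|---|---|
| (a), $i\le d$ | $z^i$ | $E_{ii}-(B+d)\mu$ | $0$ | $0$ |
| (b), $i\le d$ | $z^i$ | $\mu$ | $-\varepsilon$ | $u^i(t)$ |
| (c), $i\le d$ | $s_i^\top z$ | $\mu$ | $-1$ | $0$ |
| (d), $i\le d$ | $\tilde s_i^\top z$ | $\mu$ | $0$ | $0$ |
| (e), $i<j$ | $z^i+\mathrm iz^j$ | $\mu$ | $\mathrm iJ_{ji}$ | $0$ |

Collect these columns in a real-linear map $T:\mathbb R^d\to\mathbb C^r$, diagonal matrices $\mathcal M$ and $\mathcal L$, and a vector $\hat u$. All masses lie in $[\mu,1]$, and those of type (a) are at least $E_{ii}/2$. With $T^\top$ denoting the real adjoint, summing over the rows gives

$$
T^\top\mathcal MT=E,\qquad T^\top\mathcal LT=G-\varepsilon I,\qquad T^\top\hat u=u .
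$$

Let $z(t)$ solve (4), and let $I_b$ be the coordinate projection onto the modes of type (b). Define

$$
F=(\mathcal L+\varepsilon I_b)Tz+\hat u-\mathcal MT\dot z .
$$

Then $\varrho:=T^\top F=Gz+u-E\dot z\in N_K(z)$.

Moreover, $|F|$ is bounded by a polynomial in $B$. For the last term of $F$, use $|E\dot z|\le B$ on the modes of type (a), and $\mu|\dot z|\le1$ on the others.

Now take two copies of every mode, keeping the symbols $\mathcal M,\mathcal L,\hat u,I_b$. The reference trajectory $\hat\zeta=(Tz,Tz)$ satisfies

$$
\mathcal M\dot{\hat\zeta}=(\mathcal L+\varepsilon I_b)\hat\zeta+\hat u-\hat F,\qquad\hat F=(F,F). \tag{7}
$$

*Step 2: Constraints with normals on a torus.* We construct vectors $\chi_k\in\mathbb C^{2r}$, with all entries of modulus one, and offsets $\beta_k\in[0,2]$. Their maximal violation

$$
V(\zeta)=\max_k\big(\langle\chi_k,\zeta\rangle-\beta_k\big)
$$

will satisfy, for almost every $t$ and all $\zeta$,

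$$
V(\hat\zeta)\le0,\qquad\langle\hat F,\zeta-\hat\zeta\rangle\le\Pi\,V(\zeta). \tag{8}
$$

Here $\Pi$ is a positive integer, polynomial in $B$ and independent of $\varepsilon$. We also take it to bound $|\hat\zeta|$ and $|\hat F|$.

Write $\zeta=(y+y',y-y')$. The first family consists of the vectors $(w,-w)$ with offset zero, where $w$ is $\pm1$ or $\pm\mathrm i$ times one of $\mathbf 1$ and $\mathbf 1-2e_j$. Since $\langle(w,-w),\zeta\rangle=2\langle w,y'\rangle$, this family gives $V\ge0$ and $|y'_j|\le V$ for all $j$.

Let $\operatorname{pr}y\in\mathbb R^d$ list the real parts of the modes of type (a). The set $TK$ is described by

$$
y-T\operatorname{pr}y=0,\qquad g_k^\top\operatorname{pr}y\le1 .
$$

Write each real equation as two inequalities, and divide all inequalities by $B$. Each then reads $\langle w,y\rangle\le\beta$, where every entry of $w$ is real or purely imaginary and has modulus at most one.

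Choose $w'_j$ perpendicular to $w_j$ in $\mathbb C$, with $|w_j|^2+|w'_j|^2=1$. The second family consists of the vectors $(w+w',w-w')$ with offsets $2\beta$. Their inner product with $\zeta$ is $2\langle w,y\rangle+2\langle w',y'\rangle$.

Both families of constraints hold at $\hat\zeta$. For general $\zeta$ we have $2(\langle w,y\rangle-\beta)\le(1+2r)V$. Hence $|y-T\operatorname{pr}y|$ and all $g_k^\top\operatorname{pr}y-1$ are at most $\operatorname{poly}(B)\,V$.

The vector $\varrho$ is a nonnegative combination of the $g_k$ active at $z$. Its coefficients sum to $\langle\varrho,z\rangle\le\operatorname{poly}(B)$. Therefore

$$
\langle\hat F,\zeta-\hat\zeta\rangle=2\langle F,y-T\operatorname{pr}y\rangle+2\langle\varrho,\operatorname{pr}y-z\rangle\le\operatorname{poly}(B)\,V,
$$

which proves (8).

*Step 3: A moving threshold.* Fix $\varepsilon=\varepsilon_0^2/(17\Pi^2)$. From now on, "polynomial" and "exponential" refer to $B/\varepsilon_0$.

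Number the constraints $k=0,\dots,M-1$. For $\theta=(\theta_0,\dots,\theta_{2r})\in(\mathbb R/\mathbb Z)^{2r+1}$, define $\chi(\theta)=(e^{2\pi\mathrm i\theta_j})_{j=1}^{2r}$ and

$$
\beta(\theta)=\sum_{k=0}^{M-1}\Big|\frac1M\sum_{l=0}^{M-1}e^{2\pi\mathrm il(\theta_0-k/M)}\Big|^2\Big(\beta_k+\varepsilon+\frac{\Pi^2}{4\varepsilon}|\chi(\theta)-\chi_k|^2\Big).
$$

This trigonometric polynomial has $O(Mr)$ terms, with polynomially bounded coefficients.

The first factors are Fejér weights. They sum to one, and the $k$-th equals one at $\theta_0=k/M$. Each second factor is at least $\beta_k+\Pi|\chi(\theta)-\chi_k|$, which is at least $\langle\chi(\theta),\hat\zeta\rangle$. Consequently, the function $U(\zeta,\theta)=\langle\chi(\theta),\zeta\rangle-\beta(\theta)$ satisfies

$$
U(\hat\zeta,\theta)\le0\ \ \text{for all }\theta,\qquad V(\zeta)\le\max_\theta U(\zeta,\theta)+\varepsilon. \tag{9}
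$$

For the second inequality, take $\theta_0=k/M$ and $\chi(\theta)=\chi_k$.

*Step 4: The model in a rotating frame.* For an integer $\Omega$ chosen below, let $\theta_j(t)=\Omega^{j+1}t$, and abbreviate $\chi(t)=\chi(\theta(t))$.

Let $\zeta_u$ be the periodic solution of $\mathcal M\dot\zeta_u=\mathcal L\zeta_u+\hat u$ supported on the modes of type (b). Its Fourier coefficients are $u_l/(\varepsilon+2\pi\mathrm il\mu)$ in each copy. Expanding products, we can write

$$
U(\zeta_u(t),\theta(t))=\langle\tilde\chi(t),\tilde p\rangle, \tag{10}
$$

where $\tilde p\in\mathbb C^{\tilde r}$ is constant and each entry of $\tilde\chi$ has the form $e^{\mathrm i\omega t}$. We do not merge terms of equal frequency. Then $\tilde r$ and $|\tilde p|$ are polynomial and independent of $\Omega$.

The signal (10) will be generated by $\tilde r$ further modes of mass $\tilde m=\tilde r/\varepsilon^2$. Let $\tilde\zeta$ denote their deviation from $\tilde p$. For positive integers $c_1,c_2$, put

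$$
\psi(v)=c_1\big(\sigma(c_2(v-\varepsilon/6))-\sigma_-\big)\ge0,\qquad\psi_t(v)=e^t\psi(e^{-t}v).
$$

Consider, with zero initial state, the system

$$
\begin{aligned}
\mathcal M\dot\zeta&=\mathcal L\zeta+\hat u-\chi\,\psi_t(v),\\
\tilde m\dot{\tilde\zeta}&=-\tilde\chi\,\psi_t(v),\\
v&=U(\zeta,\theta(t))+\langle\tilde\chi,\tilde\zeta\rangle .
\end{aligned} \tag{11}
$$

Set $\Delta=\zeta-\hat\zeta$ and $\hat v=U(\hat\zeta,\theta(t))\le0$, and define the error energy

$$
\mathcal E=\langle\Delta,\mathcal M\Delta\rangle+\tilde m|\tilde\zeta|^2 .
$$

We have $v-\hat v=\langle\chi,\Delta\rangle+\langle\tilde\chi,\tilde\zeta\rangle$. Also,

$$
\langle\Delta,\mathcal L\Delta-\varepsilon I_b\hat\zeta\rangle\le-\varepsilon|I_b\Delta|^2+\varepsilon\Pi|I_b\Delta|\le\varepsilon\Pi^2 .
$$

Subtracting (7) from (11) therefore gives

$$
\tfrac12\dot{\mathcal E}\le\varepsilon\Pi^2+\langle\hat F,\Delta\rangle-\psi_t(v)(v-\hat v). \tag{12}
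$$

*Step 5: Choice of constants.* We will ensure $\psi_t\le1$ on $(-\infty,0]$ for $t\in[0,1]$. The term $-\psi_t(v)(v-\hat v)$ can be positive only if $v<\hat v\le0$, so it is at most $|v-\hat v|$. All masses are at least $\mu$, and hence

$$
\tfrac12\dot{\mathcal E}\le\Pi^2+\big(\Pi+\sqrt{2r}+\sqrt{\tilde r}\big)\sqrt{\mathcal E/\mu}. \tag{13}
$$

Thus $\sqrt{1+\mathcal E}$ has an exponential upper bound on its derivative. This yields an exponential bound $L_0\ge1$ on $|\zeta|$, $|v|$ and $|v-\hat v|$ over $[0,1]$. It does not depend on $c_1$, $c_2$ or $\Omega$.

We make the following choices in order. Each can be met by an exponential integer.

1. Choose $\Omega_0$ so that $U(\zeta,\cdot)$ varies by at most $\varepsilon$ on each cube of side $1/\Omega_0$, whenever $|\zeta|\le L_0$. Put $\kappa_0=\Omega_0^{-(2r+1)}$.

2. Choose $c_1$, and then $c_2$, so that for all $t\in[0,1]$,
$$
\psi_t(v)\ge\Pi/\kappa_0\ \ \text{for }v\ge\varepsilon,\qquad\psi_t(v)\le\varepsilon/L_0\ \ \text{for }v\le0. \tag{14}
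$$
For $v\ge\varepsilon$, we have $\psi_t(v)\ge c_1(\sigma(c_2\varepsilon/6)-\sigma_-)$, and the bracket is bounded away from zero for large $c_2\varepsilon$. For $v\le0$, we have $\psi_t(v)=O(c_1(c_2\varepsilon)^{-a})$. Both statements follow from Assumption 1.

3. Equations (11) and (13) now give exponential upper bounds on $|\dot\zeta|$ and $\dot{\mathcal E}$, independent of $\Omega$. Choose a multiple $\Omega$ of $\Omega_0$ such that, in time $1/\Omega$, the state $\zeta$ moves by at most $\varepsilon/\sqrt{2r}$ and $\mathcal E$ increases by at most $\varepsilon$.

*Step 6: The error estimate.* We claim that $\mathcal E(i/\Omega)\le16\varepsilon\Pi^2i/\Omega$ for $0\le i\le\Omega$. This holds for $i=0$.

Suppose that it holds at $t_0=i/\Omega<1$, and consider the period $[t_0,t_0+1/\Omega]$. By choice 3, on this period

$$
\mathcal E\le17\varepsilon\Pi^2=\varepsilon_0^2\le1 .
$$

It follows that $|\langle\tilde\chi,\tilde\zeta\rangle|\le\sqrt{\tilde r/\tilde m}=\varepsilon$.

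Let $U_0=\max_\theta U(\zeta(t_0),\theta)$. By (8), (9), choice 3 and (14), throughout the period

$$
\langle\hat F,\Delta\rangle\le\Pi(U_0+2\varepsilon),\qquad-\psi_t(v)(v-\hat v)\le\varepsilon .
$$

If $U_0\le4\varepsilon$, the right-hand side of (12) is at most $\varepsilon\Pi^2+6\varepsilon\Pi+\varepsilon\le8\varepsilon\Pi^2$.

Suppose instead that $U_0>4\varepsilon$. For $t$ uniform in the period, the leading base-$\Omega$ digits of $\theta_0,\dots,\theta_{2r}$ are successive digits of $\Omega t\bmod1$. They are therefore independent and uniform. So $\theta(t)$ spends a fraction $\kappa_0$ of the period in each grid cube of side $1/\Omega_0$.

In a cube containing a maximizer of $U(\zeta(t_0),\cdot)$, we have $v\ge U_0-3\varepsilon\ge\varepsilon$. The three losses come from the variation of $\theta$, the motion of $\zeta$, and the term $\langle\tilde\chi,\tilde\zeta\rangle$. At those times, (14) and $\hat v\le0$ give

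$$
\psi_t(v)(v-\hat v)\ge\Pi(U_0-3\varepsilon)/\kappa_0 .
$$

The mean of the right-hand side of (12) over the period is thus at most

$$
\varepsilon\Pi^2+\Pi(U_0+2\varepsilon)-\Pi(U_0-3\varepsilon)+\varepsilon\le8\varepsilon\Pi^2 .
$$

In both cases the induction closes. Hence $\mathcal E\le\varepsilon_0^2$ on $[0,1]$.

*Step 7: Return to the fixed frame.* With $\odot$ denoting the entrywise product, define

$$
\xi=e^{-t}\Big(\mathcal M^{1/2}\,\overline\chi\odot(\zeta-\zeta_u),\ \ \tilde m^{1/2}\,\overline{\tilde\chi}\odot(\tilde p+\tilde\zeta)\Big).
$$

Let $m_j$, $\lambda_j$ and $\omega_j$ be the mass, coefficient and angular frequency associated with entry $j$, where $\lambda_j=0$ in the second group. By (10) and (11),

$$
e^{-t}v=\sum_lm_l^{-1/2}\operatorname{Re}\xi_l ,
$$

and

$$
\dot\xi_j=\Big(-1+\frac{\lambda_j}{m_j}-\mathrm i\omega_j\Big)\xi_j-m_j^{-1/2}\,\psi\Big(\sum_lm_l^{-1/2}\operatorname{Re}\xi_l\Big).
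$$

Let $x$ list the real and imaginary parts of $\xi$. Since $\operatorname{Re}\lambda_j\le0$, this is an oscillator model (3). Its vector $c$ has entries $c_2m_j^{-1/2}$ on the real parts and zero on the imaginary parts, and

$$
\gamma=c_1/c_2,\qquad b_v=-c_2\varepsilon/6,\qquad b_x=\gamma\sigma_-c .
$$

The trajectory is polynomially bounded, because $\mathcal E$, $|\hat\zeta|$, $|\zeta_u|$, $|\tilde p|$ and all masses are.

The first mode is of type (a), with value $z^1$ and mass $m_1\in[1/2,1]$. The signal $\zeta_u$ vanishes on it, and $\chi(1)=\mathbf 1$. Therefore

$$
|x^1(1)-\alpha z^1(1)|\le e^{-1}\sqrt{\mathcal E(1)}\le\varepsilon_0/2,\qquad\alpha=e^{-1}\sqrt{m_1}\in[1/4,1/2].
$$

Finally, all coefficients are exponentially bounded and computable to polynomially many digits in polynomial time. For $\sigma_-$, this follows by evaluating $\sigma$ at a negative argument of exponential size.

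Round $c$, $b_x$, the frequencies and $x(0)$ to rationals, keeping the form (3). The damping rates, $\gamma$ and $b_v$ are already rational. The rounded field $f_r$ is contracting, so its trajectory $x_r$ satisfies

$$
|x_r(t)-x(t)|\le|x_r(0)-x(0)|+\int_0^1|f_r(x(t'))-f(x(t'))|\,dt' .
$$

Polynomially many digits make the right-hand side at most $\varepsilon_0/2$. ∎
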